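# Learning to Stop with No Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted optimal stopping of i.i.d. offers from an unknown distribution. Russo, Zeevi and Zhang showed that, in a parametric family, a short exploration phase is enough to calibrate a threshold. We ask what is lost if the player does not explore, and instead fixes a falling sequence of thresholds in advance. We show: (i) one explicit sequence is asymptotically optimal for every distribution, unbounded above, whose mean excess over $x$ is $o(x/\log\log x)$. At the boundary $\kappa x/\log\log x$ the minimax relative regret is exactly $1-e^{-\kappa}$, and no exploration phase of prescribed sublinear length reduces it. (ii) For exponential power and Pareto tails, the minimax regret is given by the Shannon and Rényi capacities, respectively, of a channel with additive Gumbel noise. In the former case this also determines what additional samples are worth.

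## 1. Introduction

**The optimal stopping problem.** A seller receives i.i.d. offers $X_1,X_2,\ldots$ from a distribution $F$ and earns $\gamma^nX_n$ by accepting the $n$th. Write $T=\gamma/(1-\gamma)$ for the effective horizon and $L=\log T$. A seller who knows $F$ accepts the first offer above the unique root $S^*=S^*(F,\gamma)$ of
$$S^*=T\,\mathbb E(X-S^*)_+ .\tag{1}$$
This root is also the optimal value.

**The stopping problem without samples.** Russo, Zeevi and Zhang (2021), henceforth RZZ, consider densities $f_\theta(x)\propto e^{-|x-\theta|^\alpha}$ with known $\alpha$. Their policy estimates $\theta$ from $N$ offers and commits to the threshold that solves (1) for the estimate. One sample suffices when $1/2\le\alpha\le1$. When $\alpha>1$ the critical sample size is $N_{\rm critical}=L^{2-2/\alpha}/\log^2L$, and below it the policy loses half the value.

These results leave open how much the samples contribute. In that family, their theorem on underestimation already implies that the threshold computed for $\theta=0$ has vanishing regret for every $\theta\ge0$. That threshold, however, uses the exact shape and scale of the tail. A seller who knows neither can still start high and lower the threshold over time, learning only from the fact that the item is unsold. We ask when this is enough and exactly what it costs.

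**Main contributions.** Our first result concerns the rule
$$\tau_\circ=\min\{n:\ X_n>\exp(\exp(T/n))\}.\tag{2}$$
It has vanishing relative regret for all unbounded distributions with monotone hazard rate, for the densities of RZZ with location, scale and shape all unknown, and for lognormal distributions. It starts to fail at tails of the form $x^{-(\log\log x)/\kappa}$. There it retains a fraction $e^{-\kappa}$ of the value, which is best possible; see Theorem 1.

Second, we determine the minimax regret in the family of RZZ when the seller takes $N\ge0$ samples and then commits to a sequence of thresholds. After scaling, it equals the largest amount of information that one observation with Gumbel noise can add to the samples; see Theorem 2. The phase transition at $N_{\rm critical}$ disappears, and for $\alpha>1$ the regret is already of order $(\log L)/L$ at $N=0$.

Third, for Pareto offers of unknown scale the regret without samples has a positive limit, given by a Rényi capacity of the same channel; see Theorem 3. So once thresholds may vary with time, it is heavy tails that call for data. This reverses the ordering found for the plug-in policy.

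**Related literature.** Two lines of work are closest. The first studies stopping under an unknown distribution. Goldenshluger and Zeevi (2022) obtain first-order optimality over a finite horizon, in the Gumbel and reverse-Weibull domains, from the relative ranks of the offers. Kim, Grebennikova and Perchet (2026) treat one-parameter families, including Pareto, with $\omega(\log^2n)$ exploration samples at horizon $n$. Correa et al. (2019) show that $o(n)$ samples do not improve the worst-case prophet ratio $1/e$. Theorem 1(ii) is similar in spirit, but concerns one fixed distribution subject to a tail condition.

The second line studies falling prices. Learning from the absence of a sale appears in Lazear (1986), Farias and Van Roy (2010), and Mason and Välimäki (2011). The nearest antecedent of Theorem 1 is Babaioff, Blumrosen, Dughmi and Singer (2011). For one item and finitely many buyers, they obtain a constant-factor guarantee under a monotone hazard rate, and a super-constant lower bound for general distributions. We owe to that work the idea of descending slowly through the price scales, and the observation that a schedule cannot dwell on all of them.

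The tractability of exponential demand (Gallego and van Ryzin, 1994) and of relative entropy control costs (Todorov, 2006) is well known. So are the links between minimax redundancy and capacity (Merhav and Feder, 1998), and between exponential costs and Rényi entropy (Campbell, 1965). To our knowledge, the sharp tail boundary and the identification of stopping regret with a capacity are new.

**Organization of the paper.** Sections 2 and 3 define the problem and the policies. Section 4 states the results and Section 5 explains them. Section 6 works out the Gaussian case, and Section 7 discusses limitations. The proofs are in the Appendix.

## 2. Problem Formulation

**Performance metric.** Offers are integrable, and never stopping earns zero. Put $V_F(\tau)=\mathbb E_F[\gamma^\tau X_\tau]$. Following RZZ, we study the relative regret
$$\mathcal R(F,\gamma,\tau)=1-V_F(\tau)/S^*(F,\gamma)$$
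as $\gamma\to1$.

**Admissible distributions and notation.** Let $\bar F(x)=\mathbb P(X>x)$ and $\pi(x)=\mathbb E(X-x)_+$, and let $m(x)=\pi(x)/\bar F(x)$ be the mean excess. For $F$ unbounded above, define
$$\kappa(F)=\limsup_{x\to\infty}\frac{m(x)\log\log x}{x}.$$
Let $\mathcal T_\kappa$ be the class of such $F$ with $\kappa(F)\le\kappa$. The mean excess is $O(1)$ under a monotone hazard rate, $O(x^{1-\alpha})$ for exponential power tails, and $O(x/\log x)$ for lognormal tails. All of these lie in $\mathcal T_0$. The boundary is represented by
$$\bar F^{(k)}(x)=x^{-(\log\log x)/k},\qquad x\ge e,\quad k>0.$$
This distribution has hazard rate $(1+\log\log x)/(kx)$, so $\kappa(F^{(k)})=k$.

We write $D$, $H$ and $I$ for relative entropy, differential entropy and mutual information. Let $G$ be a standard Gumbel variable, independent of everything else. Then $u+G$ has density
$$P_u(y)=\exp(u-y-e^{u-y}),$$
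and $H(G)=1+c_E$, where $c_E$ is Euler's constant.

## 3. Explore-then-Schedule Policies

A *schedule* is a real sequence $s=(s_1,s_2,\ldots)$, identified with the rule $\min\{n:X_n>s_n\}$. A policy in the class $\Pi_N$ does the following.

1. It observes and rejects $N$ offers.
2. It chooses a schedule as a measurable function of these offers and an independent random seed.
3. It runs the schedule on the remaining offers.

The plug-in policy of RZZ belongs to $\Pi_N$ and chooses a constant schedule. Policies in $\Pi_0$, such as $\tau_\circ$, use no samples.

## 4. Main Results: The Value of Samples

**Nonparametric classes.** We begin with the range of tails that can be handled without data.

**Theorem 1 (Sharp boundary for stopping without samples).**

*(i) For every integrable $F$ that is unbounded above,*
$$\limsup_{\gamma\to1}\mathcal R(F,\gamma,\tau_\circ)\le1-e^{-\kappa(F)}.$$

*(ii) Let $0<\kappa<\infty$ and $N(\gamma)=o(T)$. For any policies $\tau_\gamma\in\Pi_{N(\gamma)}$, there is a fixed $F\in\mathcal T_\kappa$ with*
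$$\limsup_{\gamma\to1}\mathcal R(F,\gamma,\tau_\gamma)\ge1-e^{-\kappa}.$$

*(iii) For any policies $\tau_\gamma\in\Pi_0$ and almost every $k>0$,*
$$\limsup_{\gamma\to1}\mathcal R(F^{(k)},\gamma,\tau_\gamma)\ge1-e^{-k}.$$

Thus $\tau_\circ$ is minimax on every $\mathcal T_\kappa$ simultaneously, even against policies that first take $T/\log T$ samples. Part (iii) shows that the boundary already appears in a smooth one-parameter family.

**Remark 1.** The loss in (ii) is the cost of commitment. If $\tau_\circ$ is modified to accept only offers at least as large as all earlier ones, its regret vanishes whenever $\kappa(F)<\infty$.

**Light-tailed distributions.** Fix $\alpha\ge1$ and $\Theta=[\theta_1,\theta_2]$ with $\theta_1<\theta_2$. Let $F_\theta$ have density $f_\theta$, and put
$$h=\alpha L^{1-1/\alpha},\qquad W=h(\theta_2-\theta_1),\qquad \mathcal R_N^*=\inf_{\tau\in\Pi_N}\sup_{\theta\in\Theta}\mathcal R(F_\theta,\gamma,\tau).$$
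To first order, $h$ is the hazard rate at the optimal threshold.

**Theorem 2 (Regret is a capacity).** *If $0\le N=o(T/L)$, then*
$$\alpha L\,\mathcal R_N^*=\sup_\rho I\big(\theta;\,h\theta+G\mid X_1,\ldots,X_N\big)+o(1),$$
*where $\rho$ ranges over priors on $\Theta$, $\theta\sim\rho$, and the $X_i$ are i.i.d. from $F_\theta$ given $\theta$.*

Let $i_\alpha=\alpha^2\Gamma(2-1/\alpha)/\Gamma(1/\alpha)$ be the Fisher information of the family, and let $Z$ be standard normal.

**Corollary 1.**

*(i) If $\alpha=1$, then $L\mathcal R_0^*$ converges to the Shannon capacity of the channel $u\mapsto u+G$ with inputs in $[0,\theta_2-\theta_1]$.*

*(ii) If $\alpha>1$, then*
$$\alpha L\,\mathcal R_0^*=(1-1/\alpha)\log L+\log\big(\alpha(\theta_2-\theta_1)\big)-1-c_E+o(1).$$

*(iii) If $\alpha>1$, $N\to\infty$ and $N=o(T/L)$, then with $\sigma=h/\sqrt{Ni_\alpha}$,*
$$\alpha L\,\mathcal R_N^*=H(\sigma Z+G)-H(G)+o(1).$$

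For $1\ll N\ll L^{2-2/\alpha}$, doubling the sample therefore lowers the relative regret by only $(\log2+o(1))/(2\alpha L)$.

**Heavy-tailed setting.** Fix $\xi\in(0,1)$ and $W>0$. Consider Pareto distributions $F_{\xi,u}$ of unknown scale, with tails $\min\{1,e^ux^{-1/\xi}\}$ for $x>0$ and $u\in[0,W]$. The Rényi capacity of order $\beta\in(0,1)$ of the Gumbel channel is
$$C_\beta(W)=\inf_Q\sup_{u\in[0,W]}\frac1{\beta-1}\log\int P_u^\beta Q^{1-\beta},$$
where $Q$ ranges over probability densities.

**Theorem 3 (Pareto offers).**
$$\lim_{\gamma\to1}\ \inf_{\tau\in\Pi_0}\ \sup_{u\in[0,W]}\mathcal R(F_{\xi,u},\gamma,\tau)=1-\exp\big(-\xi\,C_{1-\xi}(W)\big).$$

## 5. Theoretical Foundations: Schedules as Codes

**An idealized calculation.** Measure offers in units of the mean excess, and time in units of the informed seller's mean wait. If the tail is exponential, a threshold $w(t)$ is exceeded at rate $q(t)=e^{u-w(t)}$, where $u$ is the optimal value. The accepted offer overshoots by one on average, and waiting costs one per unit of time.

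Let $\zeta$ be the time of sale and $\Lambda(t)=\int_0^tq$. Since $\Lambda(\zeta)$ is standard exponential, the regret is
$$\mathbb E[\zeta+u-w(\zeta)-1]=\mathbb E\log\frac{q(\zeta)e^{-\Lambda(\zeta)}}{e^{-\zeta}}=D\big(\text{law of }\zeta\,\|\,\mathrm{Exp}(1)\big).\tag{3}$$
Now $\Lambda(t)=e^uz(t)$, where $z(t)=\int_0^te^{-w}$ does not depend on $u$. Hence $-\log z(\zeta)$ has density $P_u$ under any schedule that eventually sells. The schedule affects only the image $Q$ of $\mathrm{Exp}(1)$ under the map $-\log z$. So (3) equals $D(P_u\|Q)$, the redundancy of the code $Q$ for the source $P_u$.

The next result makes this correspondence rigorous in the discounted, discrete-time problem.

**Proposition 1.** *In the setting of Theorem 2, there is $\epsilon_\gamma=O(L^{-1/(2\alpha)}\log^3L)$ such that the following hold for $\gamma$ close to one.*

*(a) For every schedule $s$ there is a density $Q$ with*
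$$\alpha L\,\mathcal R(F_\theta,\gamma,s)\ge D(P_{h\theta}\|Q)-\epsilon_\gamma\quad\text{for all }\theta\in\Theta.$$

*(b) For every mixture $Q=\int_\Theta P_{h\theta}\,\rho(d\theta)$ there is a nonincreasing schedule $s$ with*
$$\alpha L\,\mathcal R(F_\theta,\gamma,s)\le D(P_{h\theta}\|Q)+\epsilon_\gamma\quad\text{for all }\theta\in\Theta.$$

**Loss function interpretation.** For a constant threshold $w=u+d$, expression (3) equals $e^d-1-d$. It is exponential in overestimation and linear in underestimation, which is the asymmetry found by RZZ. A falling threshold replaces it by a loss that is logarithmic in the width of the uncertainty.

**Where the iterated logarithm comes from.** Informally, all three theorems say that the seller keeps a fraction $\exp(-\xi\times\text{capacity})$ of the value, where $\xi=m(S^*)/(S^*+m(S^*))$. Describing the order of magnitude of an arbitrary large number $S^*$ takes about $\log\log S^*$ nats. With $\xi\approx\kappa/\log\log S^*$, this gives $e^{-\kappa}$.

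## 6. Illustration

Take Gaussian offers ($\alpha=2$) and $\Theta=[0,1]$. Then $h=2\sqrt L$ and $i_2=2$, and Corollary 1 gives the following.

| Sample size | $2L\,\mathcal R_N^*$, up to $o(1)$ |
|---|---|
| $N=0$ | $\frac12\log(4L)-1-c_E$ |
| $1\ll N\ll L$ | $\frac12\log(4\pi eL/N)-1-c_E$ |
| $L\ll N\ll T/L$ | $0$ |

For comparison, the relative regret of the plug-in policy tends to $1/2$ throughout $1\ll N\ll L/\log^2L$.

## 7. Discussion and Open Problems

The results are asymptotic. The rule $\tau_\circ$ is designed to cover the largest possible class, and its convergence is slow and not uniform in $F$. The schedules of Proposition 1(b) converge much faster, but require a known family. The lower bounds concern policies that commit to a schedule, and Remark 1 shows that this restriction matters.

It would be useful to know whether one capacity formula covers all smooth multiparameter families, including those with an unknown tail index. Another question is what replaces it when several items are sold, so that each sale informs the next schedule.

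## Appendix A. Proof of Theorem 1

We use $\sum_{n\ge1}\gamma^n=T$ and $\gamma^n\ge e^{-n/T}$, and write $S=S^*$.

**Proof of (i).** We may assume $\kappa(F)<\infty$. Fix $k>\kappa(F)$ and $k'>0$, and put $x=e^{-k'}S$. By (1), $S\to\infty$ and $S=o(T)$. Eventually $m(y)\le ky/\log\log x$ on $[x,S]$. Integrating $(\log\pi)'=-1/m$ gives $\pi(x)\ge\pi(S)(\log x)^{k'/k}$. Since $\pi(S)=S/T$ and eventually $m(x)\le S$,
$$\bar F(x)\ge(\log x)^{k'/k}/T.\tag{4}$$

Now take $k'>k$ and $\epsilon>0$. The thresholds in (2) lie in $[e^{-\epsilon}x,x]$ when
$$T/\log\log x\le n\le n_1:=T/\log(\log x-\epsilon).$$
This interval has length at least $\epsilon T/(\log x\,(\log\log x)^2)$, which tends to infinity because $x\le T$. By (4), its length times $\bar F(x)$ also tends to infinity. So with probability tending to one, the rule stops by time $n_1=o(T)$ on an offer above $e^{-\epsilon}x$. Its reward is never negative. Hence $\liminf V_F(\tau_\circ)/S\ge e^{-k'-\epsilon}$. Let $\epsilon\downarrow0$ and $k,k'\downarrow\kappa(F)$. ∎

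**Proof of Remark 1.** Take any $k'>0$ in (4). Up to time $n_0=\lfloor T/\log\log S\rfloor$ the thresholds are at least $S$. By (4), with probability tending to one, some offer up to time $n_0$ exceeds $x$. On this event the modified rule can accept only offers above $x$, and it stops no later than the first weak record after time $n_2=\lceil T/\log\log x\rceil=o(T)$. By exchangeability, such a record occurs by time $jn_2$ with probability at least $1-1/j$. Let $\gamma\to1$, then $j\to\infty$ and $k'\downarrow0$. ∎

Both lower bounds use the following estimate. Put $M(y)=\mathbb E[X;X>y]$.

**Lemma 1.** *If $X\ge0$, $0<b<c<d$ and $\bar F(b)>0$, then every schedule satisfies*
$$V_F(s)\le c+\frac{M(c)}{\bar F(b)}+M(b)\sum_n\gamma^n\mathbf 1\{b<s_n<d\}+T\,M(d).$$

*Proof.* Accepted offers of size at most $c$ contribute at most $c$. Given a stop in a period with $s_n\le b$, the mean of $X_n\mathbf 1\{X_n>c\}$ is $M(c)/\bar F(s_n)\le M(c)/\bar F(b)$. Any other period contributes at most $\gamma^nM(s_n)$. ∎

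**Proof of (ii).** *Step 1: one hard scale.* Let $x$ be large, and let $B$ be a distribution on $[0,x]$ with an atom at $x$. Put $\nu=1+\kappa^{-1}\log\log(x^3)$. For $a\in[x^2,x^3]$, define $B_a$ by
$$\bar B_a(y)=\begin{cases}\bar B(y),&y<x,\\ T^{-1}(a/y)^\nu,&x\le y<a,\\ 0,&y\ge a.\end{cases}$$
Once $x^{2\nu}/T\le B(\{x\})$, this is a distribution on $[0,a]$ with an atom at $a$. For $\nu\ge2$ it satisfies $M(y)\le2y\bar B_a(y)$ on $[x,a)$.

Fix $e^{-\kappa}<\beta<\beta'<1$. Lemma 1 with $(b,c,d)=(\beta a,\beta'a,a)$ gives
$$\frac{V_{B_a}(s)}a\le\beta'+2(\beta/\beta')^\nu+\frac{2\beta^{-\nu}}T\sum_n\gamma^n\mathbf 1\{\beta a<s_n<a\}.$$
Draw $\log a$ uniformly from $[2\log x,3\log x]$. Each indicator has mean at most $\kappa/\log x$, while
$$\beta^{-\nu}=\beta^{-1}(3\log x)^{\log(1/\beta)/\kappa}=o(\log x).$$
So the mean of $V_{B_a}(s)/a$ is at most $\beta'+o(1)$ as $x\to\infty$.

For fixed $t\in(0,1)$ and large $x$, we have $T\pi(ta)=a(t^{1-\nu}-1)/(\nu-1)\ge ta$, so $S^*(B_a,\gamma)\ge ta$. All these estimates are uniform in $B$, $\gamma$ and $s$. Thus, for large $x$, we have $S^*(B_a,\gamma)\ge a/2$, and every schedule has mean regret at least $1-e^{-\kappa}-\delta(x)$, where $\delta(x)\to0$.

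*Step 2: exploration does not reveal $a$.* During exploration, show the policy $X_i\wedge x$ in place of $X_i$. These variables have law $B$ for every $a$, so Step 1 applies to the resulting random schedule. The substitution changes the outcome with probability at most $Nx^{2\nu}/T$, which tends to zero as $\gamma\to1$ with $x$ fixed. Rewards lie in $[0,a]$. Hence for every $\gamma$ close enough to one, some $a\in[x^2,x^3]$ satisfies
$$\mathcal R(B_a,\gamma,\tau_\gamma)\ge1-e^{-\kappa}-\delta(x)-1/x.\tag{5}$$

*Step 3: one distribution for infinitely many scales.* Let $F_1$ be a point mass at a large $x_1$, and put $T_0=1$. Given $(F_j,x_j)$, apply Step 2 with $(B,x)=(F_j,x_j)$ and exponent $\nu_j$. Choose $\gamma_j$ so close to one that (5) holds and
$$x_j^{3+2\nu_j}/T_j\le2^{-j}/T_{j-1}.$$
Set $x_{j+1}=a$ and $F_{j+1}=B_a$. Let $F$ be the distribution that agrees with each $F_j$ below $x_j$. Under $F$, the displayed condition gives
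$$\pi(x_{j+1})\le\sum_{i>j}x_i^{3+2\nu_i}/T_i\le1/T_j,\qquad x_{j+1}\bar F(x_{j+1})\le1/T_j.$$
In particular $F$ is integrable. For $y\in[x_j,x_{j+1})$ we have $\bar F(y)\ge1/T_j$, so
$$m(y)\le\frac y{\nu_j-1}+1\le\frac{\kappa y}{\log\log y}+1.$$
Thus $F\in\mathcal T_\kappa$.

Run $\tau_{\gamma_j}$ on offers $X_n\sim F$, and also on $X_n\wedge x_{j+1}\sim F_{j+1}$. Either the two rewards agree, or the first is at most $\sum_n\gamma_j^nX_n\mathbf 1\{X_n>x_{j+1}\}$. Therefore
$$V_F(\tau_{\gamma_j})\le V_{F_{j+1}}(\tau_{\gamma_j})+T_jM(x_{j+1})\le V_{F_{j+1}}(\tau_{\gamma_j})+2.$$
Also $S^*(F,\gamma_j)\ge S^*(F_{j+1},\gamma_j)\ge x_{j+1}/2\to\infty$. Together with (5), this proves (ii). ∎

**Proof of (iii).** Fix $0<k_1<k_2$ and $e^{-k_1}<\beta<\beta'<1$. Define $a=a(k,\gamma)$ by $\bar F^{(k)}(a)=1/T$, that is, $\log a\,\log\log a=kL$. Uniformly in $k\in[k_1,k_2]$, and for each fixed $t>0$,
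$$\partial_k\log a=\frac L{1+\log\log a}=L^{1-o(1)},\qquad T\bar F^{(k)}(ta)=L^{\log(1/t)/k+o(1)}.$$
For $t<t'<1$, eventually $T\pi(ta)\ge(t'-t)aT\bar F^{(k)}(t'a)\ge a$. Hence $S\ge(1-o(1))a$. Also $M(y)\le2y\bar F^{(k)}(y)$ for large $y$.

Apply Lemma 1 with $(b,c,d)=(\beta a,\beta'a,2a)$. Its second and fourth terms are $o(a)$. For each $n$, the set of $k\in[k_1,k_2]$ with $\beta a<s_n<2a$ has measure at most $L^{-1+o(1)}$. So, uniformly over schedules,
$$\int_{k_1}^{k_2}\big(V_{F^{(k)}}(s)/a-\beta'\big)_+\,dk\le o(1)+L^{\log(1/\beta)/k_1-1+o(1)}\to0.$$
Convexity extends this to random schedules. Fatou's lemma, along a sequence $\gamma\to1$, gives $\liminf V_{F^{(k)}}(\tau_\gamma)/S\le\beta'$ for almost every $k\in[k_1,k_2]$. Finally let $k_1,k_2,\beta'$ range over the admissible rationals. ∎

## Appendix B. Proof of Proposition 1

Constants depend only on $\alpha$ and $\Theta$, and $\gamma$ is close to one. Write $u=h\theta$, $S_\theta=S^*(F_\theta,\gamma)$ and $r(\theta,s)=\alpha L\,\mathcal R(F_\theta,\gamma,s)$. Put
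$$x_0=L^{1/\alpha},\quad\eta=L^{-1/(2\alpha)},\quad K=2\log L,\quad p=\alpha L/T,\quad J=[(1-\eta)x_0,(1+\eta)x_0].$$
Note that $hx_0=\alpha L$, $\eta x_0\to\infty$, $K=o(\eta L)$ and $W=o(L)$.

### B.1 Preliminaries

Here $\bar F,\pi,m$ refer to $\theta=0$. For fixed real $k$, integration by parts gives
$$\int_x^\infty v^ke^{-v^\alpha}dv=\alpha^{-1}x^{k+1-\alpha}e^{-x^\alpha}(1+O(x^{-\alpha})).$$
So on the interval $|x-x_0|\le2\eta x_0$, which contains $J-\Theta$, the hazard rate and $1/m(x)$ are both $h(1+O(\eta))$. On the same interval, $\bar F(x)\le T^{-1/2}$ and $\log\pi(x)=-x^\alpha+O(\log L)$. Comparing the two sides of (1) at $(1\pm\eta/2)x_0$ yields
$$|S_\theta-x_0|\le\eta x_0/2,\qquad \bar F(S_\theta-\theta)=\frac{S_\theta}{T\,m(S_\theta-\theta)}=p(1+O(\eta)).\tag{6}$$
Let $\lambda=-\log F_0$ on that interval, and extend $\log\lambda$ linearly to a $C^1$ function on $\mathbb R$. Then everywhere
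$$-(\log\lambda)'=h(1+O(\eta)).\tag{7}$$

Let $U$ be the average of the densities $P_v$ over the grid $v=h\theta_1+j$, $0\le j\le\lfloor W\rfloor$. We have $P_u\le eP_v$ whenever $v\le u\le v+1$. Therefore
$$P_u\le e(W+1)U\le LU\qquad(u\in h\Theta).\tag{8}$$

### B.2 The loss of a regular schedule

Call $s$ *regular* if every $s_n\in J$. For such a schedule and $v\in\mathbb R$, put
$$q_v(t)=\lambda(s_{\lceil t/p\rceil}-v/h)/p,\qquad\Lambda_v(t)=\int_0^tq_v.$$
Let $\mathcal E$ be standard exponential and $\zeta=\Lambda_u^{-1}(\mathcal E)$. Then $\mathbb P(\zeta>np)=\prod_{i\le n}F_\theta(s_i)$, so we may identify the stopping time $\tau$ with $\lceil\zeta/p\rceil$. Define
$$A=\zeta+\log q_u(\zeta),\qquad\mu_n=\mathbb E_\theta[X\mid X>s_n],\qquad\ell_n=\alpha L(1-\gamma^n\mu_n/S_\theta).$$
For any schedule that stops almost surely, $r(\theta,s)=\mathbb E\ell_\tau$.

**Lemma 2.** *For regular schedules,*
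$$\mathbb E\ell_\tau\le\mathbb EA-1+C\eta(1+|\mathbb EA|),\qquad \mathbb E[\ell_\tau\wedge2K]\ge\mathbb E[(A-1)\wedge2K]-C\eta K.$$

*Proof.* Let $b_n=-\alpha L\log(\gamma^n\mu_n/S_\theta)$. Since $\mu_n/S_\theta=1+O(\eta)$, we have $b_n\ge-C\eta L$. By (6) and (7),
$$\begin{aligned}-\alpha L\log\gamma^n&=np\,(1+O(\eta)),\\ \alpha L\log(\mu_n/S_\theta)&=h(s_n-S_\theta)(1+O(\eta))+1+O(\eta),\\ \log(\lambda(s_n-\theta)/p)&=-h(s_n-S_\theta)(1+O(\eta))+O(\eta).\end{aligned}$$
As $|\tau p-\zeta|\le p\le\eta$, it follows that $b_\tau=A-1+O(\eta)(1+\zeta+|A|)$.

Put $\Xi=\zeta/2-A$. Then $\mathbb Ee^\Xi=\int e^{-\Lambda_u(t)-t/2}dt\le2$, so $\mathbb E\Xi_+\le2$. Since $A_-\le\Xi_+$ and $\zeta=2A+2\Xi$,
$$b_\tau=A-1+O(\eta)(1+A_++\Xi_+).\tag{9}$$
Now $\ell_n=\alpha L(1-e^{-b_n/(\alpha L)})\le b_n$ and $\mathbb EA_+\le\mathbb EA+2$. This proves the first claim.

For the second, put $b'=b_\tau\wedge2K$. Since $|b'|\le C\eta L$, we have $\ell_\tau\wedge2K\ge b'-C\eta|b'|$. The map $x\mapsto x-C\eta x_+$ is increasing, so (9) gives
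$$b'\ge(A-1)\wedge2K-C\eta(K+\Xi_+).$$
In particular $|b'|\le C(K+\Xi_+)$. Take expectations. ∎

### B.3 Proof of (a)

*Step 1: reduction to a regular schedule.* The continuation value of any schedule is at most $S_\theta\le\max J$. So lowering a threshold from above $\max J$ to $\max J$ cannot reduce the value for any $\theta\in\Theta$. Doing this one period at a time and passing to the limit, we may assume $s_n\le\max J$ for all $n$.

Let $s_n'=s_n\vee\min J$, and run $s$ and $s'$ on the same offers. If $s_\tau\ge\min J$, then $\tau'=\tau$ and $\ell'_{\tau'}=\ell_\tau$. Otherwise $\mu_\tau\le\min J+O(1/h)$, and (6) gives $\ell_\tau\ge\eta L/3\ge2K$. In both cases $\ell_\tau\ge\ell'_{\tau'}\wedge2K$. From now on $q,\Lambda,\zeta,A$ refer to $s'$, which does not depend on $\theta$. Lemma 2 gives
$$r(\theta,s)\ge\mathbb E[(A-1)\wedge2K]-C\eta K.\tag{10}$$

*Step 2: a change of clock.* By (7), both $\partial_v\log q_v(t)$ and $\partial_v\log\Lambda_v(t)$ equal $1+O(\eta)$. Define $y(t)$ by $\Lambda_{y(t)}(t)=1$. This is a decreasing, piecewise $C^1$ bijection from $(0,\infty)$ to $\mathbb R$ that does not depend on $\theta$. Implicit differentiation gives $-y'(t)=q_{y(t)}(t)(1+O(\eta))$.

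With $\Delta=u-y$, the density of $y(\zeta)$ is therefore
$$\tilde P_u(y)=\frac{q_ue^{-\Lambda_u}}{|y'|}=(1+\epsilon_0)\exp\big\{(1+\epsilon_1)\Delta-e^{(1+\epsilon_2)\Delta}\big\},$$
where each $\epsilon_i=O(\eta)$ uniformly in $y$. On $|\epsilon_i|\le1/2$, the gradient of this expression in $(\epsilon_0,\epsilon_1,\epsilon_2)$ is bounded by an integrable function of $\Delta$. Hence
$$\|\tilde P_u-P_u\|_1=O(\eta).\tag{11}$$

*Step 3: the code.* Let $Q_0$ be the density of the image of $\mathrm{Exp}(1)$ under $y(\cdot)$. At the point $y(\zeta)$, we have $\log(\tilde P_u/Q_0)=A-\mathcal E$. Define $D_K(P)=\int P\min\{\log(P/Q_0),K\}$. The inequality
$$(A-\mathcal E)\wedge K\le\big[(A-1)\wedge2K\big]+1-\mathcal E+(\mathcal E-K)_+$$
and (10) give $D_K(\tilde P_u)\le r(\theta,s)+C\eta K$.

The function $t\min\{\log t,K\}$ is $(K+1)$-Lipschitz on $[e^{-K},\infty)$, and varies by at most $Ke^{-K}$ on $[0,e^{-K}]$. So (11) gives $|D_K(P_u)-D_K(\tilde P_u)|\le C\eta K$.

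Finally let $Q=(1-1/L)Q_0+U/L$. By (8),
$$\log(P_u/Q)\le\min\{\log(P_u/Q_0),K\}+2/L.$$
Hence $D(P_u\|Q)\le r(\theta,s)+C\eta K$. ∎

### B.4 Proof of (b)

*Step 1: the schedule.* Put $\bar Q=(1-1/L)Q+U/L=\int P_v\,\bar\rho(dv)$, where $\bar\rho$ is supported in $h\Theta$. Then $D(P_u\|\bar Q)\le D(P_u\|Q)+2/L$, and $P_u\le e^K\bar Q$ by (8). Define
$$\Phi(z)=-\log\int e^{-ze^v}\bar\rho(dv),\qquad z(t)=\Phi^{-1}(t),\qquad w(t)=\log\Phi'(z(t)).$$
The quantities $\Phi'$ and $-\Phi''$ are the mean and variance of $e^v$ under a tilt of $\bar\rho$. So $w$ is nonincreasing, takes values in $h\Theta$, and satisfies $z'=e^{-w}$ and $|w'|=|\Phi''|/\Phi'^2\le e^{2W}$.

Let $\bar x$ solve $\lambda(\bar x)=p$, and take
$$s_n=\bar x+w(np)/h.$$
By (6) and (7), $s_n=S_\theta+O(1)$, so $s$ is regular. Put $\Delta(t)=u-w(t)$. Since $pe^{2W}\le\eta$, (7) gives
$$\log q_u(t)=\Delta(t)+O(\eta)(1+|\Delta(t)|).\tag{12}$$

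*Step 2: the idealized model.* Let $\zeta^\circ$ have hazard rate $e^{\Delta(t)}$, and hence cumulative hazard $\Lambda^\circ(t)=e^uz(t)$. The map $-\log z(\cdot)$ carries its law to $P_u$. Averaged over $u\sim\bar\rho$, its survival function is $e^{-\Phi(z(t))}=e^{-t}$, so the same map carries $\mathrm{Exp}(1)$ to $\bar Q$. With $A^\circ(t)=t+\Delta(t)$, the log-likelihood ratio of $\zeta^\circ$ against $\mathrm{Exp}(1)$ is $A^\circ-\Lambda^\circ$. Consequently
$$A^\circ(t)-\Lambda^\circ(t)\le K,\qquad\mathbb EA^\circ(\zeta^\circ)-1=D(P_u\|\bar Q)\le K.\tag{13}$$

*Step 3: comparison.* Let $t_1$ solve $\Lambda^\circ(t_1)=K$. The likelihood ratio bound gives $e^{-K}\le e^Ke^{-t_1}$, so $t_1\le2K$. On $[0,t_1]$, (13) gives $\Delta\le A^\circ\le2K$.

By (12), $q_u=e^\Delta(1+O(\eta K))$ where $|\Delta|\le2K$, and both hazard rates are at most $e^{-K}$ where $\Delta<-2K$. Hence $|\Lambda_u-\Lambda^\circ|=O(\eta K^2)$ on $[0,t_1]$. We compare $\mathbb EA$ and $\mathbb EA^\circ(\zeta^\circ)$ on three sets of times.

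- On $\{t\le t_1,\ \Delta\ge-2K\}$, the two densities agree up to a factor $1+O(\eta K^2)$. The integrands are $O(K)$ and differ by $O(\eta K)$. The contributions differ by $O(\eta K^3)$.
- The set $\{t\le t_1,\ \Delta<-2K\}$ has probability at most $2Ke^{-K}$ under either law, and the integrands are $O(L)$. Each contribution is $O(K/L)$.
- The set $\{t>t_1\}$ has probability at most $2e^{-K}$ under either law. Since $\Delta$ is nondecreasing, on this set $e^\Delta\ge K/t_1\ge1/2$, and so $q_u\ge1/3$. The conditional mean time is thus at most $2K+3$. The log hazard rates are $O(L)$, so each contribution is $O(1/L)$.

Therefore $\mathbb EA-1=D(P_u\|\bar Q)+O(\eta K^3)$. The first inequality of Lemma 2 completes the proof. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

Write $Y=h\theta+G$ and $X^N=(X_1,\ldots,X_N)$.

**Proof of Theorem 2.** For any prior $\rho$, the minimum over $Q$ of $\int D(P_{h\theta}\|Q)\,d\rho$ is $I(\theta;Y)$, attained at the mixture. So Proposition 1 gives
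$$\Big|\inf_s\int r(\theta,s)\,d\rho-I(\theta;Y)\Big|\le\epsilon_\gamma.$$
The schedule of B.4 achieves the upper bound and is a measurable function of $\rho$.

Apply this to the posterior given $X^N$ and the seed. Every schedule has value between $-|\theta|$ and $S_\theta$, so the delay factor $\gamma^N$ changes the scaled regret by $O(LN/T)=o(1)$. Hence, uniformly in $\rho$,
$$\inf_{\tau\in\Pi_N}\int\alpha L\,\mathcal R(F_\theta,\gamma,\tau)\,d\rho=I(\theta;Y\mid X^N)+o(1).$$

The minimax theorem of Fan (1953) implies that, for a convex set $\mathcal G$ of continuous functions on a compact interval,
$$\inf_{g\in\mathcal G}\max g=\max_\rho\inf_{g\in\mathcal G}\int g\,d\rho.$$
The regret functions of policies in $\Pi_N$ form a convex set, because policies may randomize. They are also continuous in $\theta$. Indeed, $S_\theta$ is continuous and positive, and each term of $\sum_n\gamma^n\mathbb E_\theta[X_n;\tau=n]$ is continuous by dominated convergence and bounded by $C\gamma^n$. The theorem follows. ∎

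**Proof of Corollary 1.** Part (i) is Theorem 2 with $h=1$ and $N=0$. For the other parts we use $I(\theta;Y\mid X^N)=H(Y\mid X^N)-H(G)$.

*(ii)* The uniform prior gives $H(Y)\ge\log W$. For any prior, comparison with the density proportional to $\exp(-\operatorname{dist}(y,h\Theta)/\sqrt W)$ gives
$$H(Y)\le\log(W+2\sqrt W)+\mathbb E|G|/\sqrt W=\log W+o(1).$$

*(iii)* We use three classical facts. The first two apply because the family is differentiable in quadratic mean, its log-density is locally Lipschitz in $\theta$ with a square-integrable constant, and the maximum likelihood estimator $\hat\theta$ is equivariant and consistent.

1. The law of $Z_N=\sqrt{Ni_\alpha}(\hat\theta-\theta)$ does not depend on $\theta$ and converges to that of $Z$ (van der Vaart, 1998, Theorem 5.39).
2. Suppose the prior density is continuous and positive at the true parameter. Then the posterior of $\sqrt{Ni_\alpha}\,\theta$, suitably translated, converges to the law of $Z$ in total variation, in probability (ibid., Theorem 10.1).
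3. If the prior density is absolutely continuous on $\mathbb R$ with Fisher information $i_\rho<\infty$, then $H(\theta\mid X^N)\ge\frac12\log\big(2\pi e/(Ni_\alpha+i_\rho)\big)$ (Efroimovich, 1979).

We also have $\mathbb EZ_N^2\to1$. To see this, note that $B(t)=\int\sqrt{f_0f_t}$ is log-concave and equals $1-i_\alpha t^2/8+o(t^2)$ near zero. So $B(t)\le e^{-c\min(t^2,t)}$ for $t>0$. Concavity of the log-likelihood and Markov's inequality give $\mathbb P(|\hat\theta-\theta|\ge t)\le2B(t)^N$. Hence $Z_N^2$ is uniformly integrable.

For every prior,
$$H(Y\mid X^N)\le H(Y-h\hat\theta)=H(G-\sigma Z_N).\tag{14}$$
For the lower bounds, fix a prior with finite Fisher information whose density is positive in the interior of $\Theta$. Passing to subsequences, assume $\sigma\to\sigma_0\in[0,\infty]$.

Suppose $\sigma_0=\infty$. The Gaussian maximum entropy bound shows that (14) is at most $H(\sigma Z)+o(1)$, and also that $H(\sigma Z+G)=H(\sigma Z)+o(1)$. Fact 3 gives the matching bound
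$$H(Y\mid X^N)\ge H(h\theta\mid X^N)\ge H(\sigma Z)-o(1).$$

Suppose $\sigma_0<\infty$. If $V_j\to V$ in law, the densities $g_j$ of $V_j+G$ converge pointwise and are bounded by one. So their entropies are nonnegative, and Fatou's lemma gives $\liminf H(V_j+G)\ge H(V+G)$. If the second moments are bounded, the entropies converge, because the inequality $-g_j\log g_j\le|y|g_j+e^{-|y|}$ controls the tails.

It follows that (14) and $H(\sigma Z+G)$ both tend to $H(\sigma_0Z+G)$. Fact 2, lower semicontinuity and nonnegativity give $\liminf H(Y\mid X^N)\ge H(\sigma_0Z+G)$. ∎

## Appendix D. Proof of Theorem 3

For $x\ge e^{\xi W}$ we have $\mathbb E[X;X>x]=e^ux^{1-1/\xi}/(1-\xi)$. So for large $T$, equation (1) gives $S^*=(Te^u\xi/(1-\xi))^\xi$. Put $\delta=\log(1/\gamma)\sim1/T$.

For a continuous, nondecreasing, piecewise $C^1$ function $z$ with $z(0)=0$, define
$$\Psi_u(z)=\int_0^\infty\Big(\frac{e^uz'(t)}{1-\xi}\,e^{-e^uz(t)/(1-\xi)}\Big)^{1-\xi}\Big(\frac{e^{-t/\xi}}\xi\Big)^\xi dt.$$
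Substitute $y=-\log(z(t)/(1-\xi))$ on $\{z'>0\}$. The first bracket is $P_u(y)|y'|$, so
$$\Psi_u(z)=\int P_u^{1-\xi}Q^\xi.\tag{15}$$
Here $Q$ is the image of the density $\xi^{-1}e^{-t/\xi}$ restricted to $\{z'>0\}$. It has mass at most one and does not depend on $u$. By definition,
$$\sup_Q\inf_u\int P_u^{1-\xi}Q^\xi=e^{-\xi C_{1-\xi}(W)}.\tag{16}$$

*Upper bound on the value.* Given a schedule, put $d_n=s_n^{-1/\xi}$ if $s_n\ge T^{\xi/2}$, and $d_n=0$ otherwise. Stops in periods of the second kind contribute at most $T^{\xi/2}/(1-\xi)=o(S^*)$. The other periods contribute
$$\sum_n\gamma^n\,\mathbb P(\tau\ge n)\,\frac{e^ud_n^{1-\xi}}{1-\xi}.\tag{17}$$
Let $z$ interpolate $z(n\delta)=d_1+\cdots+d_n$ linearly. For $t\in((n-1)\delta,n\delta]$ we have $\gamma^n\le e^{-t}$. Since $d_n\le T^{-1/2}$, we also have $\mathbb P(\tau\ge n)\le(1+o(1))e^{-e^uz(t)}$.

Substituting $d_n=\delta z'(t)$ shows that (17) is at most $(1+o(1))S^*\Psi_u(z)$, uniformly in $u$ and the schedule. The right side of (15) is concave and increasing in $Q$, so a bound of the same form holds for random schedules. Thus no policy in $\Pi_0$ guarantees more than the fraction (16) of $S^*$, up to $o(1)$.

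*Lower bound on the value.* By Hölder's inequality, replacing $Q$ by $Q'$ changes the right side of (15) by at most $\|Q-Q'\|_1^\xi$. So it suffices to consider positive continuous densities $Q$. Define $y(t)$ by $\int_{-\infty}^{y(t)}Q=e^{-t/\xi}$, and put $z=(1-\xi)e^{-y}$. Then $z(0+)=0$, the derivative $z'$ is positive and continuous on $(0,\infty)$, and (15) holds for this $Q$.

Take $d_n=z(n\delta)-z((n-1)\delta)$ and $s_n=d_n^{-\xi}$, and fix $R>1$. Uniformly over $n\delta\le R$ and $u\in[0,W]$, we have $d_n\to0$ and $\mathbb P(\tau\ge n)=e^{-e^uz(n\delta)}+o(1)$. So the terms of (17) with $1/R\le n\delta\le R$, divided by $S^*$, form a Riemann sum. It converges, uniformly in $u$, to the part of $\Psi_u(z)$ over $[1/R,R]$.

All other rewards are nonnegative. By Hölder's inequality, the omitted part of $\Psi_u(z)$ tends to zero as $R\to\infty$, uniformly in $u$. Taking $Q$ nearly optimal in (16) completes the proof. ∎
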